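# Electing Near-Optimal Committees From Single-Crossing and Planar Ballots

Claude

*Autonomous unpublished manuscript*

**Abstract.** An electorate whose preferences have a hidden low-dimensional structure has to elect a committee. The usual approach is to recover the structure and then optimize over it, but both steps can be intractable. We show that neither is needed to come arbitrarily close to the optimum. Every Thiele rule and every OWA rule with non-increasing weights admits an efficient polynomial-time approximation scheme on every *hyperfinite* preference domain. Such domains, defined by a separator condition, include the single-crossing, two-crossing and two-dimensional Euclidean ones. The algorithm is only promised that the ballots belong to the domain, and is given no axis or embedding. Unless P = NP, Proportional Approval Voting has no fully polynomial scheme even on single-crossing approval ballots, and no approximation scheme with three crossings or three dimensions.

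## 1 Introduction

An election can be easy to describe and still hard to decide. Under Proportional Approval Voting (PAV), a voter who approves $x$ members of a committee gives it $1+1/2+\dots+1/x$ points, and the committee with the most points wins. Other weights give the other Thiele rules, among them Chamberlin–Courant (CC). Graded utilities give the rules based on ordered weighted averages (OWA) [30]. In general elections these rules are hard even to approximate: the best ratio for PAV is about $0.7965$, unless P = NP [14].

The standard response is to assume that preferences have structure, and to proceed in two steps. One first recovers an axis or an embedding from the ballots, and then runs an algorithm tailored to it. Constantinescu and Wattenhofer [12] carried out the first step for single-crossing preferences observed through approval ballots, the most general of the one-dimensional domains of Elkind and Lackner [16]. The first application that they list is computing committees.

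This approach does not extend much further. Recovery is NP-hard for single-crossing ballots with arbitrary ties [15], for approval ballots with two crossings [13], and for rankings induced by distances in the plane [25]. The second step also fails in the plane, where PAV is NP-hard [19]. To our knowledge, no guarantee for PAV beyond the general one was known in any of these domains, or in the domain of [12].

**Our Contribution.** We give a deterministic algorithm that finds a committee with at least $1-\varepsilon$ times the optimal score, in time $g(\varepsilon)$ times a polynomial whose degree is an absolute constant. It handles all Thiele and OWA rules with non-negative utilities and non-negative, non-increasing weights, which may differ between voters. It works on every *hyperfinite* domain (Theorem 8). Roughly, this means that every set of candidates falls apart into bounded groups once we discard a small fraction of its members, together with the ballots approving them. The following domains are hyperfinite (Theorem 11):

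- single-crossing preferences, on a line or on a tree;
- two-crossing preferences;
- preferences given by distances in the plane, under any norm;
- preferences given by distances in a network that is planar, or excludes a fixed minor.

The algorithm reads only the ballots, so it applies even where recovery is NP-hard. For PAV with $n$ voters, we can also come within an additive $\varepsilon n$ of the optimum while satisfying extended justified representation. The function $g$ depends on the domain and grows far too quickly for practical use.

The appendices show where the result stops, assuming P ≠ NP. PAV is NP-hard and has no fully polynomial scheme on single-crossing approval ballots, even when the axis is given. With three crossings or three dimensions it has no approximation scheme.

**Related Work.** CC is polynomial for single-crossing [31] and two-crossing rankings [11]. All Thiele rules are polynomial on candidate-interval profiles [26], on voter-interval profiles [5, 23] and on linearly consistent profiles [5]. Barman et al. [7] determine tight ratios for many concave objectives on unrestricted instances.

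The closest work concerns geometric covering. Local search was turned into an approximation scheme by Mustafa and Ray [24] and by Chan and Har-Peled [9]. Chaplick et al. [10] extended it to maximum coverage, which is CC, on instances with small separators. Raman and Ray [28] treat minimum multicover with bounded demands. In these schemes the exponent of the running time grows with $1/\varepsilon$, and each point needs only boundedly many sets. A PAV voter, in contrast, benefits from every further representative. We remove both restrictions for the maximization problem, and as far as we know the fixed exponent is new even for CC in the plane. For a bounded number of seats, Badanidiyuru et al. [6] give a scheme with fixed exponent for maximum coverage under bounded VC-dimension. Section 4 proves a version of their result for concave objectives.

**Technical Overview.** We write the score as a sum of *requests*, each asking for some number of members from some set. A few greedy seats ensure that no remaining candidate is worth much more than an average seat. Requests with small demands can then be handled by separators, because those touching a small separator have little total value. Requests with large demands are almost linear under small exchanges, once the objective has been smoothed. The demands in between are discarded by a pigeonhole argument. Local search on the smoothed objective, a non-oblivious search in the spirit of [18], therefore ends near the optimum.

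It remains to find an improving exchange without trying all of them. We show that hyperfiniteness, which is a condition on sets of candidates, also forces sets of ballots to be sparse. This lets us restrict the removed members to connected sets in a low-degree *overlap graph*, and the added members to a shortlist of constant size.

## 2 Preliminaries

There are $n$ voters, a set $C$ of $m$ candidates, and a committee size $k$ with $1\le k\le m$. Voter $v$ has utilities $u_v:C\to\mathbb Q_{\ge0}$ and rational weights $w^v_1\ge\dots\ge w^v_m\ge0$, all given in the input. Her satisfaction with $W\subseteq C$ is the sum over $i$ of $w^v_i$ times her $i$-th largest utility in $W$. The *score* of $W$ is the total satisfaction, and an *OWA rule* maximizes it over committees of size $k$. Approval ballots are utilities in $\{0,1\}$. With approval ballots and common weights we obtain the *Thiele rules*. PAV has $w_i=1/i$, and CC has $w=(1,0,\dots,0)$.

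A profile is *$t$-crossing* if the voters can be ordered so that no $t+2$ of them, taken in order, alternate between strictly preferring $a$ to $a'$ and $a'$ to $a$, for any candidates $a,a'$. Such a profile can be refined to $t$-crossing linear orders. To do so, break the ties of voter $v$ by consulting voters $v-1,\dots,1$, then $v+1,\dots,n$, and then a fixed order. This creates no new alternation (the argument is from [15], as presented in [12]). In particular, for $t=1$ and approval ballots we obtain the possibly single-crossing profiles of [12].

A *concave coverage function* has the form
$$F(W)=\sum_j f_j(|A_j\cap W|),$$
where $A_j\subseteq C$ and each $f_j$ is non-decreasing and concave with $f_j(0)=0$. We call the indices $j$ *requests*, and $\alpha_j=f_j(1)$ their *weights*. Write $N(c)=\{j:c\in A_j\}$, and write $\alpha(J)$ for the total weight of a set $J$ of requests. The function $F$ is monotone and submodular, and $F(\{c\})=\alpha(N(c))$. For $W_0\subseteq C$, the *residual* $W\mapsto F(W_0\cup W)-F(W_0)$ is a concave coverage function on $C\setminus W_0$, with sets $A_j\setminus W_0$ and no larger weights.

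The score is a concave coverage function. Indeed, let $x_1>\dots>x_r$ be the positive values of $u_v$, and put $x_{r+1}=0$. Call the sets $A_i=\{c:u_v(c)\ge x_i\}$ the *level sets* of $v$. Her satisfaction equals $\sum_i(x_i-x_{i+1})f(|A_i\cap W|)$, where $f(y)=w^v_1+\dots+w^v_y$.

The next definition adapts the notion of a hyperfinite graph class.

**Definition 1.** Let $b:\mathbb N\to\mathbb N$ be computable. A family of subsets of $C$ is *$b$-hyperfinite* if for every $U\subseteq C$ and every integer $q\ge1$ there are

- a set $X\subseteq U$ with $|X|\le|U|/q$, and
- a partition of $U\setminus X$ into parts of size at most $b(q)$,

such that every member of the family that is disjoint from $X$ meets at most one part. A domain of profiles is *hyperfinite* if there is one $b$ for which the level sets of each of its profiles are $b$-hyperfinite.

For example, if ballots are intervals of a line of candidates, then $X$ can consist of every $q$-th member of $U$. We call $F$ $b$-hyperfinite if the family $(A_j)$ is. The property survives deleting candidates, as well as deleting or repeating requests, so it passes to residuals.

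In Sections 3–5 we fix $b$, and all concave coverage functions are $b$-hyperfinite. A *constant* may depend on $b$ and on the accuracy $\varepsilon$. An algorithm is *efficient* if it is deterministic and its running time is a constant times a polynomial of absolute degree in the input size.

## 3 Hyperfinite Profiles Are Sparse

In this section we bound the number of ways in which candidates can link pairs of requests. The *trace* of a candidate $c$ on a set $J$ of requests is $N(c)\cap J$.

We use two results about graphs. First, there are cubic graphs of arbitrarily large girth [17]. Second, Jiang [21] proved that for every $\gamma>0$ there is an integer $r$ with the following property. For every $\nu$ and all sufficiently large $y$, every graph with $y$ vertices and at least $y^{1+\gamma}$ edges contains a subdivision of $K_\nu$ whose paths have at most $r$ edges each.

**Lemma 2.** *For every $\gamma>0$ there is a number $c_\gamma$, depending only on $\gamma$ and $b$, such that every set $J$ of requests has at most $c_\gamma|J|^{1+\gamma}$ distinct traces of size one or two.*

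*Proof.* There are at most $|J|$ traces of size one. Regard those of size two as the edges of a graph on $J$. It suffices to show that this graph has fewer than $|J|^{1+\gamma}$ edges when $J$ is large enough.

Take $r$ from Jiang's theorem and put $q=18r$. Fix a cubic graph $Y$ of girth greater than $b(q)$, and let $\nu$ be its number of vertices. If the claim fails, our graph contains a subdivision of $Y$ whose $3\nu/2$ paths have at most $r$ edges each. For every edge of the subdivision, choose one candidate having it as a trace. These candidates form a set $U$ with $|U|\le3\nu r/2$. For a vertex $j$ of the subdivision, $A_j\cap U$ consists exactly of the candidates of the edges at $j$.

Apply Definition 1 to $U$ and $q$, so that $|X|\le\nu/12$. Call a vertex $j$ *bad* if $A_j$ meets $X$. There are at most $\nu/6$ bad vertices, and each lies on at most three paths. Hence at least $\nu$ paths contain no bad vertex, and the corresponding edges of $Y$ contain a cycle. Any two consecutive edges of the subdivided cycle meet at a vertex that is not bad, so their candidates lie in the same part. That part has more than $b(q)$ members, a contradiction. ∎

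Haussler's packing theorem [20] states the following. In a family of VC-dimension $d$ on a probability space, at most $e(d+1)(2e/\rho)^d$ sets can have pairwise symmetric differences of measure greater than $\rho\in(0,1]$.

**Corollary 3.** *Let $H$ be a set of requests with $\alpha(H)\le a$, and let $\delta>0$. In polynomial time we can partition $C$ into classes such that $\alpha((N(c)\triangle N(c'))\cap H)\le2\delta$ whenever $c,c'$ share a class. The number of classes is bounded in terms of $a/\delta$ and $b$.*

*Proof.* If the sets $N(c)$ shatter $J$, then Lemma 2 gives $\binom{|J|}2\le c_{1/2}|J|^{3/2}$. So their VC-dimension is bounded in terms of $b$. Measure distance by $\alpha((N(c)\triangle N(c'))\cap H)$. Greedily choose a maximal set of candidates at pairwise distance greater than $\delta$, and assign every candidate to a chosen one within distance $\delta$. If $\alpha(H)\le\delta$, there is one class. Otherwise Haussler's theorem bounds the number of classes. ∎

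## 4 Adding a Few Candidates, the Shortlist

We now show how to fill a bounded number of seats almost optimally. We alternate between clustering the candidates on the requests covered so far and choosing greedily within each cluster.

**Lemma 4.** *Suppose that $F(\{c\})\le1$ for all $c$, and let $t$ be a constant. We can efficiently find $Q$ with $|Q|\le t$ and $F(Q)\ge\max_{|Q^*|\le t}F(Q^*)-\varepsilon$.*

*Proof.* Assume $t\ge1$, and put $\delta=\varepsilon/(3t)$ and $T=\lceil t/\delta\rceil$. We build shortlists $\varnothing=K_0\subseteq\dots\subseteq K_T$. Let $H_i=\bigcup_{c\in K_i}N(c)$, so that $\alpha(H_i)\le|K_i|$.

In round $i$, apply Corollary 3 to $H_i$. Go through the classes and pick $t$ distinct candidates from each, or the whole class if it is smaller. A request is *fresh* if it lies neither in $H_i$ nor in $N(c)$ for an earlier pick $c$ of this round. Each pick maximizes, among the unpicked members of its class, the weight of the fresh requests that it covers. Adding all picks to $K_i$ gives $K_{i+1}$. By induction, $K_T$ has constant size. We return its best subset of size at most $t$.

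Let $Q^*$ be optimal. The quantity $\sum_{c\in Q^*}\alpha(N(c)\cap H_i)$ is non-decreasing in $i$ and at most $t$. So some round $i<T$ satisfies
$$\sum_{c\in Q^*}\alpha\big(N(c)\cap(H_{i+1}\setminus H_i)\big)\le\delta.\tag{1}$$
Assign to the members $c\in Q^*$ distinct picks $c'$ of this round from their own classes, taking $c'=c$ whenever $c$ was picked. There are enough picks for this. Let $Q'$ be the set of assigned picks.

Changing the argument of $f_j$ by one changes its value by at most $\alpha_j$. Hence, on the requests in $H_i$, replacing $Q^*$ by $Q'$ loses at most $2t\delta$.

On the other requests, $Q^*$ earns at most $\sum_{c\in Q^*}\alpha(N(c)\setminus H_i)$. When $c'$ was picked, it covered fresh weight at least $\alpha(N(c)\setminus H_{i+1})$. Indeed, this number is zero if $c$ was picked, and otherwise $c$ was an available alternative. Different picks cover disjoint sets of fresh requests. So, by (1), $Q'$ loses at most $\delta$ outside $H_i$. The total loss is at most $(2t+1)\delta\le\varepsilon$. ∎

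## 5 Local Search by Small Exchanges

In this section we handle committees of any size. We first assume that $F(\{c\})\le1$ for all $c$, and aim for an additive error of at most $25\varepsilon k$. Throughout, $1/\varepsilon\ge8$ is an integer.

### 5.1 Shallow and Deep Requests

Let $f_j$ have increments $w_1\ge\dots\ge w_m$, and put $w_{m+1}=0$. Then $f_j(x)=\sum_\ell(w_\ell-w_{\ell+1})\min(\ell,x)$. After splitting requests, we may therefore assume that
$$F(W)=\sum_j\alpha_j\min(\ell_j,|A_j\cap W|),\qquad \alpha(N(c))\le1\ \text{ for all }c.$$
We call the positive integer $\ell_j$ the *demand* of $j$.

Fix a constant integer $L\ge1$, to be chosen later. Put $\beta=b(L/\varepsilon)$, and assume $k\ge\beta/\varepsilon^2$. A request is *shallow* if $\ell_j\le L$, and *deep* if $\ell_j>L+\beta/\varepsilon^2$. All other requests are discarded.

For a shallow request, let $\varphi_j(x)=\min(\ell_j,x)$. For a deep request, let $\varphi_j(x)=\sum_{i=1}^x\omega_j(i)$, where
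$$\omega_j(i)=\begin{cases}1&\text{if }i\le\ell_j,\\ \max\{0,\,1-(i-\ell_j)\varepsilon/\beta\}&\text{if }i>\ell_j.\end{cases}$$
These increments change by at most $\varepsilon$ over any $\beta$ steps. Moreover, $\varphi_j(x)-\min(\ell_j,x)$ is zero for $x\le\ell_j$, and lies between $0$ and $\beta/\varepsilon\le\varepsilon x$ for $x>\ell_j$. Hence the concave coverage function $\Phi(W)=\sum_j\alpha_j\varphi_j(|A_j\cap W|)$, summed over shallow and deep requests, satisfies
$$\Phi(W)\le|W|,\qquad\Phi(W)\le F(W)+\varepsilon|W|.\tag{2}$$

We replace the size constraint by a penalty, so that an exchange need not add as many candidates as it removes. With $y_+=\max(y,0)$, define
$$p(x)=\frac{(x-k)_+^2}{4\varepsilon k},\qquad\Psi(W)=\Phi(W)-p(|W|).$$
The function $p$ is convex and non-decreasing, and
$$p(x)\ge(x-k)_+-\varepsilon k.\tag{3}$$
Also $p(x)>x$ for $x>2k$. So $\Psi(S)\ge0$ implies $|S|\le2k$.

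### 5.2 Removing a Few Candidates, the Overlap Graph

Fix $S\subseteq C$ with $|S|\le2k$. A shallow request is *exposed* if $1\le|A_j\cap S|<L+\beta$. Put $\tau=\varepsilon/(\beta L)$. A candidate $c$ *overlaps* $r\in S$ if the exposed requests in $N(c)\cap N(r)$ have total weight at least $\tau$.

The *overlap graph* $\Gamma$ has vertex set $S$, and two members are adjacent if some candidate overlaps both. Let $Z$ consist of the $\lfloor\varepsilon k\rfloor$ vertices of highest degree, or of all vertices if there are fewer. A *removal set* is a set $R\subseteq S\setminus Z$ of size at most $\beta$ that is empty or induces a connected subgraph of $\Gamma$.

**Lemma 5.** *The number of removal sets is at most a constant times $k^2$, and they can be listed efficiently.*

*Proof.* We bound the number of edges of $\Gamma$ by a sampling argument of Clarkson–Shor type. Independently give each exposed request $j$ a Poisson number of tokens with mean $\alpha_j$. Let $J$ be the set of requests that receive a token. The exposed requests have total weight at most $|S|\le2k$. Hence $\mathbb E|J|^2\le9k^2$, and so $\mathbb E|J|^{1+\gamma}\le(3k)^{1+\gamma}$ for $\gamma=1/\beta$.

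Consider an edge $rr'$ and a candidate $c$ overlapping both ends. Let $a\in[\tau,1]$ be the weight of the exposed requests in $N(c)$. With probability $e^{-a}a^2/2$, these requests receive exactly two tokens. Given this, the two tokens are independent draws proportional to weight. So with probability at least
$$e^{-a}\,\frac{a^2}{2}\Big(\frac\tau a\Big)^2\ge\frac{\tau^2}6,$$
the trace of $c$ on $J$ has size one or two and meets both $N(r)$ and $N(r')$.

The sets of one or two exposed requests contain fewer than $2(L+\beta)$ members of $S$. So a given trace accounts in this way for at most $2(L+\beta)^2$ edges. By Lemma 2,
$$|E(\Gamma)|\,\tau^2/6\le2(L+\beta)^2c_\gamma(3k)^{1+\gamma}.$$
Every vertex outside $Z$ has degree at most $\Delta=2|E(\Gamma)|/(\varepsilon k)$, which is at most a constant times $k^{1/\beta}$. A non-empty removal set can be grown from one vertex by repeatedly adding a neighbor of a chosen vertex. This process has at most $2k(1+\beta\Delta)^\beta$ outcomes, which is at most a constant times $k^2$. ∎

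### 5.3 Connected Exchanges Suffice, the Main Result

We next show that if $S$ is far from optimal, then exchanges that delete only a removal set have a large total gain.

**Lemma 6.** *Let $|S|\le2k$ and $|O|\le k$. There are at most $3k$ pairs $(R_i,Q_i)$, where $R_i$ is a removal set and $Q_i\subseteq C\setminus S$ has size at most $\beta$, such that the sets $S_i=(S\setminus R_i)\cup Q_i$ satisfy*
$$\sum_i\big(\Psi(S_i)-\Psi(S)\big)\ge\Phi(O)-\Psi(S)-15\varepsilon k.$$

*Proof.* Apply Definition 1 to $U=(S\triangle O)\setminus Z$ with $q=L/\varepsilon$. As $|U|\le3k$, we obtain $|X|\le3\varepsilon k/L$ and parts of size at most $\beta$. Within each part, join $r\in S$ to $c\notin S$ whenever $c$ overlaps $r$. Call the resulting connected components *pieces*. Let $R_i$ be the members of the $i$-th piece that lie in $S$, and let $Q_i$ be its other members. By construction, $R_i$ is a removal set.

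Performing all the exchanges turns $S$ into a set $O'$ with $O\setminus X\subseteq O'\subseteq O\cup X\cup Z$. Thus $\Phi(O')\ge\Phi(O)-3\varepsilon k$ and $p(|O'|)\le p(k+4\varepsilon k)=4\varepsilon k$. It therefore suffices to prove
$$\sum_i\big(\Psi(S_i)-\Psi(S)\big)\ge\Psi(O')-\Psi(S)-8\varepsilon k.\tag{4}$$

For a request $j$, put $s=|A_j\cap S|$ and $z_i=|A_j\cap Q_i|-|A_j\cap R_i|$. Then $|A_j\cap O'|=s+\sum_iz_i$. We bound the amount by which the inequality
$$\sum_i\big(\varphi_j(s+z_i)-\varphi_j(s)\big)\ge\varphi_j\Big(s+\sum_iz_i\Big)-\varphi_j(s)\tag{5}$$
can fail, and then do the same for the penalty.

*Deep requests.* Let $\omega=\omega_j(s+1)$. Since $|z_i|\le\beta$, the $i$-th term on the left is at least $\omega z_i-\varepsilon|z_i|$. By concavity, the right side is at most $\omega\sum_iz_i$. So (5) fails by at most $\varepsilon|A_j\cap U|$. The weighted total is at most $\varepsilon|U|\le3\varepsilon k$.

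*Shallow requests.* By concavity, (5) holds if all non-zero $z_i$ have the same sign. Applying this to the negative $z_i$ alone shows that the left side is always at least $-\varphi_j(s)$. Hence (5) never fails by more than $L$. It also holds when $s\ge L+\beta$, since the request is then saturated by $S$ and by every $S_i$.

So if (5) fails, then $j$ is exposed, and $A_j$ contains some $r\in R_i$ and some $c\in Q_{i'}$ with $i\ne i'$. Either $A_j$ meets $X$, or $r$ and $c$ lie in the same part. In the second case $c$ does not overlap $r$, because they lie in different pieces. There are at most $k\beta$ such pairs $(r,c)$. The failing requests thus have weight at most $|X|+k\beta\tau\le4\varepsilon k/L$, and the weighted total failure is at most $4\varepsilon k$.

*The penalty.* Let $y_i=|Q_i|-|R_i|$, so that $\sum_iy_i^2\le3k\beta$. The derivative of $p$ is Lipschitz with constant $1/(2\varepsilon k)$. Together with convexity and $k\ge\beta/\varepsilon^2$, this gives
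$$\sum_i\big(p(|S_i|)-p(|S|)\big)\le p'(|S|)\sum_iy_i+\frac{3\beta}{4\varepsilon}\le p(|O'|)-p(|S|)+\varepsilon k.$$
Adding the three estimates proves (4). ∎

**Theorem 7.** *Let $F$ be a $b$-hyperfinite concave coverage function with $F(\{c\})\le M$ for all $c$. Given $k$ and $\varepsilon$, we can efficiently find $W$ with $|W|\le k$ and $F(W)\ge\max_{|O|\le k}F(O)-\varepsilon kM$.*

*Proof.* The case $M=0$ is trivial, so scale to $M=1$. It suffices to achieve error $25\varepsilon k$. Define $L_1=1$ and $L_{i+1}=L_i+b(L_i/\varepsilon)/\varepsilon^2$. If $k<L_{1/\varepsilon+1}$, use Lemma 4 with $t=k$. Otherwise, run the following search for each $L\in\{L_1,\dots,L_{1/\varepsilon}\}$ and return the best result.

1. Start with $S=\varnothing$.
2. For every removal set $R$ of $S$ and every $t\in\{0,\dots,\beta\}$, apply Lemma 4 to the residual of $\Phi$ at $S\setminus R$, obtaining a set $Q$.
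3. If one of the sets $(S\setminus R)\cup Q$ raises $\Psi$ by at least $\varepsilon$, replace $S$ by it and return to step 2.
4. Output any $W\subseteq S$ of size $\min(k,|S|)$.

We always have $0\le\Psi(S)\le|S|\le2k$, so there are at most $2k/\varepsilon$ improvements. By Lemmas 4 and 5, the algorithm is efficient.

Let $O$ be optimal. Different runs discard disjoint sets of requests, and $F(O)\le k$. So in some run $\Phi(O)\ge F(O)-\varepsilon k$. Consider the final set $S$ of this run and the pairs of Lemma 6. For $R=R_i$ and $t=|Q_i|$, step 2 finds a set of size at most $|S_i|$ whose $\Phi$-value is at least $\Phi(S_i)-\varepsilon$. That set was rejected, so $\Psi(S_i)-\Psi(S)\le2\varepsilon$. Summing over the pairs gives
$$\Psi(S)\ge\Phi(O)-21\varepsilon k\ge F(O)-22\varepsilon k.$$
Finally, (2) and (3) yield
$$F(W)\ge F(S)-(|S|-k)_+\ge\Psi(S)-3\varepsilon k\ge F(O)-25\varepsilon k.\qquad∎$$

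A few greedy seats turn this additive guarantee into our main result.

**Theorem 8.** *For every hyperfinite domain there is a deterministic algorithm with the following guarantee. Given $\varepsilon>0$, a profile from the domain, a committee size $k$, and non-negative non-increasing weights for each voter, it returns a committee of size $k$ whose score is at least $1-\varepsilon$ times the optimum. It runs in time $g(\varepsilon)$ times a polynomial of absolute degree in the input size, where $g$ depends only on the domain.*

*Proof.* Let $F$ be the score and $\mathrm{OPT}$ its optimum. Choose a set $W_0$ of $k_0=\lfloor\varepsilon k\rfloor$ candidates greedily by marginal gain. Afterwards, every marginal gain is at most $M=2\,\mathrm{OPT}/(\varepsilon k)$. For $k_0=0$ this is immediate. For $k_0\ge1$, submodularity bounds the gains by $F(W_0)/k_0$, and $k_0\ge\varepsilon k/2$.

Apply Theorem 7 to the residual at $W_0$, with its largest singleton value as the bound, with $k-k_0$ seats and with accuracy $\varepsilon^2$. The error is at most $\varepsilon^2kM=2\varepsilon\,\mathrm{OPT}$. By submodularity, an optimal committee has a subset of size $k-k_0$ with score at least $(1-\varepsilon)\mathrm{OPT}$. So $W_0$ together with the returned set, padded to size $k$, scores at least $(1-3\varepsilon)\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. ∎

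The optimal PAV score can be as large as $n\ln k$, so an error of $\varepsilon$ per voter is often a stronger guarantee. We can combine it with extended justified representation (EJR). Aziz et al. [4] show that a committee satisfies EJR if no single swap raises its PAV score by $n/k^2$ or more.

**Corollary 9.** *On a hyperfinite domain of approval profiles, we can efficiently find a committee that satisfies EJR and whose PAV score is within $\varepsilon n$ of the optimum.*

*Proof.* For any non-empty set $W$, the losses from deleting its individual members sum to at most $n$. So some member can be deleted at a loss of at most $n/|W|$.

Let $k_0=\lfloor\varepsilon k\rfloor$ and start with $W_0=\varnothing$. If $k_0\ge1$, repeatedly add a candidate with marginal gain above $2n/k_0$, deleting a cheapest member whenever the size exceeds $k_0$. Each round gains at least $n/k_0$, so there are at most $k_0^2$ rounds. Afterwards all marginal gains are at most $4n/(\varepsilon k)$, which is also true for $k_0=0$.

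Theorem 7, applied to the residual with $k-k_0$ seats and accuracy $\varepsilon^2$, now has error at most $4\varepsilon n$. Shrinking an optimal committee to $k-k_0$ members loses at most $2\varepsilon n$. So the resulting set, padded to size $k$, is within $6\varepsilon n$ of the optimum. Finally, perform swaps that gain at least $n/k^2$ for as long as possible, which takes at most $k^3$ swaps. Rescaling $\varepsilon$ gives the claim. ∎

## 6 The Case of Single-Crossing and Planar Preferences

We now show that the promised domains are hyperfinite. The axes and embeddings in this section are used only in the analysis.

We need the following consequence of the separator theorem of Alon, Seymour and Thomas [3]. For every $h$ there is an integer $a_h$ such that, for every $q$, deleting at most a $1/q$ fraction of the vertices of a $K_h$-minor-free graph can leave components of size at most $a_hq^2$.

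A *map* of a profile is a graph with a linear order of $C$ at each vertex, subject to two conditions.

- The strict preferences of each voter all agree with the order at some vertex.
- For all $c\in U\subseteq C$, the vertices whose favorite in $U$ is $c$ induce a connected or empty subgraph. We call this the *cell* of $c$ in $U$.

The second condition is the connectivity axiom of Klein's abstract Voronoi diagrams [22]. On a path it says exactly that the orders are single-crossing.

**Lemma 10.** *For every $h$, the profiles that have a $K_h$-minor-free map form a hyperfinite domain.*

*Proof.* Fix a non-empty $U$ and an integer $q$. Contracting the non-empty cells in $U$ gives a $K_h$-minor-free graph $D$ on a subset of $U$. Choose a set $X_1$ of at most $|U|/(2q)$ of its vertices so that the components of $D-X_1$ have size at most $\sigma=4a_hq^2$.

Consider a level set $A$ that meets $U$ and avoids $X_1$. It is a top segment of the order at some vertex $x_A$, so it contains the favorite of $x_A$ in $U$. Assign $A$ to the component of $D-X_1$ containing this favorite.

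We claim that two such sets $A,A'$ sharing a candidate $c\in U$ are assigned to the same component. Let $B$ consist of the members of $U$ that $x_A$ or $x_{A'}$ prefers to $c$. Then $B\cup\{c\}$ is contained in $A\cup A'$, so it avoids $X_1$. Both vertices lie in the cell of $c$ in $U\setminus B$, so a path within that cell joins them. Every vertex of the path has its favorite in $U$ inside $B\cup\{c\}$. These favorites form a walk in $D-X_1$, which proves the claim.

For a component $K$, let $U_K$ be the union of the sets $A\cap U$ assigned to $K$. By the claim, the sets $U_K$ are disjoint. Form $X$ by adding to $X_1$ every component $K$ with $|U_K|>2q\sigma$. This adds at most $|U|/(2q)$ candidates, and $X$ meets every level set assigned to such a component. As parts, take the sets $U_K\setminus X$ of the other components, and singletons for what remains. Definition 1 holds with $b(q)=2q\sigma$. ∎

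A profile is *single-crossing on a tree* if its preferences can be refined to linear orders on the vertices of a tree such that, for all $a,a'$, the vertices preferring $a$ to $a'$ induce a connected or empty subgraph.

A profile is *spatial* in a metric space if voters and candidates have positions in it, each candidate has a real number $\rho_c$, and each $u_v(c)$ is a non-increasing function of $d(v,c)-\rho_c$. The function may depend on $v$. This includes strict rankings by distance with Borda utilities. It also includes the model of [19], in which $v$ approves $c$ when $d(v,c)\le\rho_v+\rho_c$.

**Theorem 11.** *The following domains are hyperfinite, so Theorem 8 and Corollary 9 apply to them:*

1. *profiles that are single-crossing on a line or on a tree;*
2. *spatial profiles in connected $K_h$-minor-free graphs with positive edge lengths, for fixed $h$;*
3. *spatial profiles in the plane, under any norm;*
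4. *two-crossing profiles.*

*Proof.* (1) The path or tree, with the refined orders, is a map. This is because each cell is an intersection of subtrees.

(2) At each vertex $x$, order the candidates by increasing $d(x,c)-\rho_c$, breaking ties in a fixed order. Let $c$ be the favorite of $x$ in $U$, and let $y$ lie on a shortest path from $x$ to $c$. Moving from $x$ to $y$ lowers the value of $c$ by $d(x,y)$, and lowers no other value by more. So $c$ is also the favorite of $y$. Every non-empty cell is therefore connected through the position of its candidate, and the graph is a map.

(3) Draw all segments between voters and candidates, with vertices at their endpoints and crossings. Give each edge its length in the norm. The resulting planar graph preserves all distances between voters and candidates, so (2) applies.

(4) List the level sets in the order of their voters. For candidates $a,a'$, no four sets in the list alternate between containing only $a$ and containing only $a'$, as this would require three crossings. A system with this property is called ABAB-free. Ackerman, Keszegh and Pálvölgyi [1] show that it can be represented by a point for each level set $A$ and a pseudo-disk for each candidate $c$, with the point inside the pseudo-disk exactly when $c\in A$. Raman and Ray [27] show that, for finitely many points and pseudo-disks, there is a planar graph on the pseudo-disks in which those containing any one of the points induce a connected subgraph.

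Apply both results to the candidates in $U$. If several lie in exactly the same level sets, use one of them and attach the others to it as leaves. We obtain a planar graph on $U$ in which every non-empty $A\cap U$ is connected. The separator theorem supplies $X$, and the remaining components are the parts. ∎

## 7 Conclusions and Future Work

On hyperfinite domains, Thiele and OWA rules with non-increasing weights can be approximated arbitrarily well from the ballots alone, with a fixed exponent in the running time. For PAV, assuming P ≠ NP, approximation schemes exist exactly up to two crossings and up to two dimensions.

Several questions remain. Our constants are very large, and a scheme with single-exponential dependence on $1/\varepsilon$ would be interesting already for single-crossing ballots. Participatory budgeting gives the candidates different costs. One expensive project may then have to be exchanged for many cheap ones, which our bounded exchanges cannot do. Finally, hyperfiniteness is not necessary for tractability. Profiles in which each candidate has at most two supporters violate Lemma 2, yet Thiele rules are polynomial on them [29]. We do not know a characterization of the hereditary domains that admit an approximation scheme.

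## Appendix A. Impossibility of a Fully Polynomial Scheme for One Crossing

In this appendix we show that knowing the single-crossing axis does not suffice to compute PAV exactly.

Fix an order of the candidates. Say that $A$ *leans left* of $A'$ if every member of $A\setminus A'$ precedes every member of $A'\setminus A$. Suppose that each ballot in a list leans left of all later ones. Then the list is single-crossing, since three alternating voters would force each of two candidates to precede the other. This ordered view of the domain appears in [32]. Note that an initial segment leans left of every set, and that every set leans left of a final segment.

**Theorem 12.** *Maximizing the PAV score is NP-hard on single-crossing approval profiles with a given axis. Unless P = NP, it has no fully polynomial approximation scheme on these profiles.*

*Proof.* We reduce from Exact Cover by 3-Sets. We are given a family $\mathcal T$ of $N\ge\kappa$ triples from $\{1,\dots,h\}$, where $h=3\kappa$. For $1\le t\le h$, let $P_t=P_{t+h}$ be the set of triples containing $t$. The question is whether some $S\subseteq\mathcal T$ meets every $P_t$ exactly once. Such an $S$ has size $\kappa$.

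*Construction.* Fix an order of $\mathcal T$. The candidates form consecutive blocks $B_0,\dots,B_{2h+1}$, each a copy of $\mathcal T$. The blocks $B_1,\dots,B_h$ and $B_{2h+1}$ carry the reversed order. Write $B_t[Y]$ for the copy of $Y\subseteq\mathcal T$ in $B_t$. Put $k=(2h+2)\kappa$.

For $1\le t\le2h$, let $I_{t,s}\subseteq\mathcal T$ consist of the first $s$ triples in the order of $B_t$. Let $\chi_t(s)\in\{0,1\}$ indicate whether the $s$-th triple in this order lies in $P_t$. For $1\le s<N$, define the *left* and *right links*
$$\Lambda_{t,s}=B_0[\mathcal T\setminus I_{t,s}]\cup B_1\cup\dots\cup B_{t-1}\cup B_t[I_{t,s}],$$
$$\Pi_{t,s}=B_t[\mathcal T\setminus I_{t,s}]\cup B_{t+1}\cup\dots\cup B_{2h}\cup B_{2h+1}[I_{t,s}].$$
The table lists the ballots in order, with the links sorted lexicographically by $(t,s)$. Each ballot $A$ has a target $d_A$ and a positive integer multiplicity $\mu_A$.

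| Ballots | Target | Multiplicity |
|---|---|---|
| $B_0$ | $\kappa$ | $y_0$ |
| all $\Lambda_{t,s}$ | $t\kappa$ | $2+\chi_t(s+1)-\chi_t(s)$ |
| $B_t[P_t]$ and then $B_t$, for $t=1,\dots,2h$ | $1$ and $\kappa$ | $1$ and $y_t$ |
| all $\Pi_{t,s}$ | $(2h+1-t)\kappa$ | $2$ |
| $B_{2h+1}$ | $\kappa$ | $y_{2h+1}$ |

The numbers $y_t$ are chosen below. Ballot $A$ is cast by $\mu_A(2d_A+1)$ consecutive voters.

*The profile is single-crossing.* The first ballot is an initial segment, and the last is a final segment. Outside $B_0$, the left links are growing initial segments of $C\setminus B_0$. So each of them leans left of every later ballot that avoids $B_0$. When comparing two left links, only their parts in $B_0$ matter. These parts are initial segments of $B_0$ for $t\le h$ and final segments for $t>h$, so the earlier link leans left of the later one.

Symmetrically, outside $B_{2h+1}$ the right links are shrinking final segments. Their parts in $B_{2h+1}$ are initial segments for $t\le h$ and final segments for $t>h$. So every earlier ballot leans left of a right link. Two ballots in the middle row are either nested or lie in different blocks, listed in order.

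*Targets encode exact covers.* Copying an exact cover into all blocks meets every target exactly. Conversely, suppose that $W$ meets every target exactly, and let $S_t\subseteq\mathcal T$ be its part in $B_t$. Then $|S_t|=\kappa$ for all $t$. The left links give $|S_t\cap I_{t,s}|=|S_0\cap I_{t,s}|$ for all $s$, so $S_t=S_0$ for $1\le t\le2h$. The ballots $B_t[P_t]$ now show that $S_0$ is an exact cover.

*All candidates have the same degree.* Let the degree of $c$ be $\sum_{A\ni c}\mu_A$. For $1\le t\le2h$, moving from position $s$ to position $s+1$ in $B_t$ loses $\Lambda_{t,s}$, gains $\Pi_{t,s}$, and changes membership in $B_t[P_t]$ by $\chi_t(s+1)-\chi_t(s)$. The net change in degree is zero.

Now take a triple, and let $\pi_t$ be its position in $B_t$. The links contribute
$$\sum_{t=1}^{2h}\big(2(\pi_t-1)+\chi_t(\pi_t)-\chi_t(1)\big)\qquad\text{and}\qquad\sum_{t=1}^{2h}2(N-\pi_t)$$
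to its degrees in $B_0$ and $B_{2h+1}$, respectively. Neither sum depends on the triple, because $\pi_t+\pi_{t+h}=N+1$ and $\sum_t\chi_t(\pi_t)=6$. So degrees are constant on each block. Choose polynomially bounded $y_t\ge1$ that make them all equal.

Consequently, $\sum_A\mu_A|A\cap W|$ is the same for all committees of size $k$. To evaluate it, copy any $\kappa$ triples into all blocks. The links and blocks meet their targets, and the ballots $B_t[P_t]$ contribute $6\kappa=2h$ in total. So the common value is $\sum_A\mu_Ad_A$.

*The score.* Let $f(x)=1+1/2+\dots+1/x$. The increment of $(2d+1)f(x)-2x$ from $x-1$ to $x$ is at least $1/d$ for $x\le d$, and at most $-1/(d+1)$ for $x>d$. So this function is maximized at $d$, with a margin of at least $1/(d+1)$. Sum over the ballots with coefficients $\mu_A$. The linear terms cancel by the previous paragraph.

It follows that a committee meeting all targets exactly scores $T=\sum_A\mu_A(2d_A+1)f(d_A)$, and that every other committee scores at most $T-1/(k+1)$. Since $T$ and $k$ are polynomially bounded, both claims follow. ∎

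## Appendix B. Impossibility of Approximation Schemes for Three Crossings or Dimensions

In this appendix we show that Theorem 11 cannot be extended by one crossing or one dimension. The argument adapts the usual reduction from Independent Set. Similar constructions for covering problems appear in [6, 8].

**Proposition 13.** *Fix a Thiele rule with $w_1>w_2$, such as PAV or CC. Unless P = NP, it has no polynomial-time approximation scheme on three-crossing approval profiles. The same holds for approval profiles in which each voter approves the candidates inside a Euclidean ball in $\mathbb R^3$.*

*Proof.* Independent Set has no approximation scheme on cubic graphs unless P = NP [2]. Given such a graph, take its vertices as candidates, and let each edge be a voter approving its two ends. A committee of size $k$ spanning $y$ edges scores $3kw_1-(w_1-w_2)y$. If $k$ is the independence number, a $(1-\varepsilon)$-optimal committee therefore spans $O(\varepsilon k)$ edges. Deleting one end of each leaves an independent set of size $(1-O(\varepsilon))k$. As we can try every $k$, it remains to place the profile in both domains.

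*Three crossings.* At each vertex, pair up two of its three edges. The pairs form a graph of maximum degree two on the voters. Suppose that the pair $\{e,e'\}$ of some vertex lies on a cycle. The third edge $e''$ at that vertex is then the end of a path, so using $\{e,e''\}$ instead reduces the number of cycles. Repeat until only paths remain, and list the voters path by path. The supporters of each candidate now form at most two intervals. Five alternating voters would require three intervals, so the profile is three-crossing.

*Three dimensions.* Place the candidates at the points $(x,x^2,x^3)$ for $x=1,\dots,m$. For a ball, the squared distance from its center to $(x,x^2,x^3)$, minus its squared radius, has the form $x^6+x^4+P(x)$ with $\deg P\le3$. Every such polynomial with a real root arises from a ball. Given an edge, choose $P$ by Hermite interpolation so that its two ends are double roots. By Descartes' rule of signs there are no further positive roots, so the polynomial is positive at all other candidates. The corresponding closed ball contains exactly the two ends of the edge. ∎
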